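# Boundary conditions in the vanishing-loss limit of deep learning methods for the nonstationary magnetohydrodynamics equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which boundary conditions survive when the residual loss for two-dimensional magnetohydrodynamics, with wall penalties on $u$ and $B\cdot n$, is driven to zero. Under local convergence none survives: every smooth solution with the prescribed initial data is a limit of networks with vanishing loss, although the underlying trial fields satisfy the no-slip condition exactly. If the velocity and the magnetic flux function converge on the whole domain, the attainable solutions are exactly those with $u\cdot n=B\cdot n=0$ and zero circulation along the wall. Slip then requires the magnetic field to grow at least like the inverse square root of the loss, and this rate is attained.

## 1 Introduction

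Deep neural networks (DNN) are widely used to solve partial differential equations by minimizing the residuals of the equations and of the side conditions [10]. Error bounds in terms of such a loss are known for many linear problems [14]. For the Navier–Stokes equations they were obtained in [2], with an additional penalty on a Sobolev norm of the network.

Magnetohydrodynamics (MHD) couples a viscous conducting fluid to a magnetic field. Qiu [9] adapted the analysis of [2] to two-dimensional MHD with a perfectly conducting no-slip wall, and structure-preserving networks have since been developed in [4,6]. The loss in [9] penalizes $u$ and $B\cdot n$ on the wall, but not the remaining boundary condition $\operatorname{curl}B=0$. For exact solutions this omission is slight, because the other conditions force $\operatorname{curl}B$ to be constant along the wall at each time.

We ask about the two conditions that *are* penalized: do they still hold for limits of networks whose loss tends to zero? We answer this completely for smooth solutions.

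- Under local convergence, both are lost entirely (Theorems 1 and 2).
- Under global convergence, the normal conditions persist, and all that remains of the tangential condition is $\oint_{\partial\Omega}u\cdot dl=0$ (Theorem 3).
- Under global convergence, no-slip persists if $\|B_\theta\|_{L^2(0,T;L^1)}=o(\mathrm{loss}^{-1/2})$, and $o$ cannot be replaced by $O$ (Theorem 4).

These results concern minimizing sequences of the continuous loss, not the behavior of a particular optimizer.

Esteve-Yagüe, Tsai and Osher [3] found minimizing sequences with a wrong limit for a stationary conservation law, where the infimum of the loss is positive. Sandnes et al. [12] observed numerically that dropping a magnetic boundary term in a one-dimensional inverse problem increases the error while leaving the loss almost unchanged. In our problem the infimum is zero, and omitting a condition on one field destroys a condition imposed exactly on the other. To our knowledge, neither this effect nor the classification has appeared before.

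The physical mechanisms we use are classical: stirring by an alternating field in a skin layer [7,13], and steady streaming [11]. Formal expansions of the type in Lemma 2 appear in [5]. Enlarging a set of controls by successive fast oscillations is an idea familiar from Agrachev and Sarychev [1].

Section 2 fixes the equations and the loss. Section 3 constructs the minimizing sequences and identifies their local limits. Section 4 treats global limits and the growth rate.

## 2 Preliminaries

### 2.1 The magnetohydrodynamics equations

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with $C^\infty$ boundary. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times[0,T]$. "Smooth" means $C^\infty$ up to the boundary, $L^qX$ stands for $L^q(0,T;X)$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. For $\nu,\mu,S>0$ set

$$\mathfrak L_f=\partial_tu-\nu\Delta u+(u\cdot\nabla)u+SB\times\operatorname{curl}B+\nabla p-f,$$

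$$\mathfrak L_B=\partial_tB+\mu\operatorname{curl}\operatorname{curl}B-\operatorname{curl}(u\times B).$$

The problem considered in [9] is

$$\mathfrak L_f=0,\quad \mathfrak L_B=0,\quad \operatorname{div}u=\operatorname{div}B=0,\quad (u,B)|_{t=0}=(u_0,B_0),\tag{1}$$

$$u=0,\quad B\cdot n=0,\quad \operatorname{curl}B=0\quad\text{on }\Sigma.\tag{2}$$

We assume that the data are smooth, that $u_0,B_0$ are divergence free, and that $u_0=0$ and $B_0\cdot n=0$ on $\partial\Omega$. A *free solution* is a smooth solution of (1), with no boundary condition imposed.

In a collar $0\le y\le y_0$ we use the counterclockwise arclength $s$ and the distance $y$ to the wall. The unit vectors are $e_s$ and $e_y$, with $n=-e_y$. Let $h=1-\kappa(s)y$, where $\kappa$ is the curvature. With $\nabla^\perp=(-\partial_2,\partial_1)$ and $\{a,b\}=\nabla^\perp a\cdot\nabla b$,

$$\nabla^\perp a=-a_ye_s+h^{-1}a_se_y,\qquad \{a,b\}=h^{-1}(a_sb_y-a_yb_s),\qquad \Delta=h^{-1}\partial_yh\partial_y+(h^{-1}\partial_s)^2.$$

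Fix a cutoff $\chi(y)$ supported in $[0,y_0)$ and equal to $1$ on $[0,y_0/2]$. We write $a^\circ$ for the trace of $a$ on $\Sigma$ minus its mean over $\partial\Omega$. Primitives in $s$ are taken with mean zero.

Every smooth $B$ has a unique $L^2$-orthogonal decomposition

$$B=\nabla^\perp A+\nabla\xi,\qquad \xi|_{\partial\Omega}=0,\qquad \int_\Omega\rho A=0,$$

where $\rho\in C_c^\infty(\Omega)$ is fixed with $\int\rho=1$. We call $A$ the *flux function*. Direct computation gives

$$\mathfrak L_B=\nabla^\perp(A_t-\mu\Delta A+u\times B)+\nabla\xi_t,\qquad B\times\operatorname{curl}B=\Delta A\,(\nabla A-\nabla^\perp\xi).\tag{3}$$

For any pair of scalars $z=(\psi,A)$ define

$$R(z)=\big(\Delta\psi_t-\nu\Delta^2\psi+\{\psi,\Delta\psi\}-S\{A,\Delta A\},\ \ A_t-\mu\Delta A+\{\psi,A\}\big).$$

If $u=\nabla^\perp\psi$ and $B=\nabla^\perp A$, then

$$\operatorname{curl}\mathfrak L_f=R_1(z)-\operatorname{curl}f,\qquad \mathfrak L_B=\nabla^\perp R_2(z).\tag{4}$$

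### 2.2 Neural networks

We use the loss of [9], with the initial terms included:

$$\begin{aligned}J(u,B,p)={}&\|\mathfrak L_f\|^2_{L^2(\Omega_T)}+\|\mathfrak L_B\|^2_{L^2(\Omega_T)}+\|\operatorname{div}u\|^2_{L^2(\Omega_T)}+\|\operatorname{div}B\|^2_{L^2(\Omega_T)}\\&+\|u\|^2_{L^2(\Sigma)}+\|B\cdot n\|^2_{L^2(\Sigma)}+\|u(0)-u_0\|^2+\|B(0)-B_0\|^2.\end{aligned}$$

A *network* is a feedforward map $(x,t)\mapsto(u_\theta,B_\theta,p_\theta)$ of any size, with a fixed smooth nonpolynomial activation such as $\tanh$. For every $k$, networks with one hidden layer approximate any smooth map in $C^k(\overline{\Omega_T})$ [8, Theorem 4.1]. Since $J$ is continuous in $C^2$, it suffices to construct smooth trial fields.

## 3 Local convergence of DNN

### 3.1 Convergence of the loss function

We change the boundary values of a pair $z$ by adding an oscillating layer of thickness $\delta$. Put

$$\tau=\frac t{\delta^2},\qquad Y=\frac y\delta,\qquad \lambda=\frac{1+i}{\sqrt{2\nu}},\qquad \sigma=\frac{1+i}{\sqrt{2\mu}}.$$

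Write $\langle a\rangle$ for the mean in $\tau$, $\tilde a=a-\langle a\rangle$, and $[a,b]=a_sb_Y-a_Yb_s$.

Let $D=(H,P,Q)$ be smooth complex functions on $\Sigma$ that vanish for $t\le t_0$, where $t_0>0$. Let $\mathcal H$ be the harmonic extension of $H$. The leading outer and layer profiles are

$$w_0^o=(\varphi_0^o,a_0^o)=\big(\operatorname{Re}(\mathcal He^{i\tau}),\,0\big),\qquad w_0^b=(\varphi_0^b,a_0^b)=\operatorname{Re}\big(Pe^{i\tau-\lambda Y},\,Qe^{i\tau-\sigma Y}\big).$$

With $\Psi=\operatorname{Re}(He^{i\tau})+\varphi_0^b$, let $\varphi_*,a_*$ be the solutions, decaying as $Y\to\infty$, of

$$\nu\partial_Y^4\varphi_*=\big\langle[\Psi,\partial_Y^2\Psi]-S[a_0^b,\partial_Y^2a_0^b]\big\rangle,\qquad \mu\partial_Y^2a_*=\big\langle[\Psi,a_0^b]\big\rangle.\tag{5}$$

Set $(q_0,q_1,q_2)=(\varphi_*,\partial_Y\varphi_*,a_*)|_{Y=0}$.

**Lemma 1.**

*(i) If $H=0$ and $Q$ is real and independent of $s$, then $q_2=Q\operatorname{Re}(\gamma\bar P_s)$, where $\gamma=-\sigma/(2\mu(\bar\lambda+\sigma)^2)\neq0$.*

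*(ii) If $H=-P$, $Q=0$ and $\bar PP_s=\alpha+i\beta$ with $\alpha,\beta$ real, then*

$$q_0=c_\nu(\alpha-\beta),\qquad q_1=\frac{\beta-3\alpha}{4\nu},\qquad q_2=0,\qquad\text{where } c_\nu=\frac3{4\sqrt{2\nu}}.$$

*(iii) If $H=P=0$ and $Q$ is real, then $q_1=\frac S{8\nu}\partial_s(Q^2)$.*

*Proof.* We use $\langle\operatorname{Re}(ae^{i\tau})\operatorname{Re}(be^{i\tau})\rangle=\frac12\operatorname{Re}(\bar ab)$, $\lambda^2=i/\nu$ and $\sigma^2=i/\mu$. In case (i),

$$\langle[\Psi,a_0^b]\rangle=-\tfrac12Q\operatorname{Re}\big(\sigma\bar P_se^{-(\bar\lambda+\sigma)Y}\big),$$

and two integrations give $q_2$. In case (ii), $a_*=0$ and

$$\langle[\Psi,\partial_Y^2\Psi]\rangle=-\tfrac1\nu\operatorname{Im}(\bar\lambda\bar PP_s)e^{-Y\sqrt{2/\nu}}+\tfrac12\operatorname{Re}(\lambda^3P\bar P_se^{-\lambda Y}),$$

so that

$$\varphi_*=-\tfrac14\operatorname{Im}(\bar\lambda\bar PP_s)e^{-Y\sqrt{2/\nu}}+\tfrac1{2\nu}\operatorname{Re}(\lambda^{-1}P\bar P_se^{-\lambda Y}).$$

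In case (iii) the same computation gives $\varphi_*=\frac{S\mu}{4\nu}\operatorname{Im}(\bar\sigma)\,QQ_se^{-Y\sqrt{2/\mu}}$. Evaluating at $Y=0$ proves the formulas. $\square$

**Lemma 2.** *Fix a smooth pair $z=(\psi,A)$, a compact set $K\subset\Omega$ and $k\in\mathbb N$.*

*(a) There are $M,C\ge1$ with the following property. Whenever $0<\delta<1$ and $\Theta:=1+\|D\|_{C^M(\Sigma)}\le\delta^{-3/5}$, there is a smooth $z'=(\psi',A')$, equal to $z$ for $t\le t_0$, such that*

$$\|R(z')-R(z)\|_{L^\infty C^k(\overline\Omega)}+\|z'-z-w_0^o\|_{L^\infty C^k(K)}\le C\delta^{1/5},\tag{6}$$

$$\psi'=\psi+\operatorname{Re}((H+P)e^{i\tau})+\delta q_0,\qquad A'=A+\operatorname{Re}(Qe^{i\tau})+\delta q_2\qquad\text{on }\Sigma.\tag{7}$$

*(b) If $D$ is fixed and $\delta$ is small, the same holds, with $C$ depending on $D$, when (7) is replaced by*

$$\begin{gathered}\psi'=\psi+\operatorname{Re}((H+P)e^{i\tau}),\qquad A'=A+\operatorname{Re}(Qe^{i\tau}),\\ \psi'_y=\psi_y-\delta^{-1}\operatorname{Re}(\lambda Pe^{i\tau})+q_1\qquad\text{on }\Sigma.\end{gathered}\tag{8}$$

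*If moreover $H=P=0$, then as $\delta\to0$,*

$$(\nabla\psi',A')\to(\nabla\psi,A)\ \text{ in }L^\infty L^4,\qquad \limsup\|\nabla(A'-A)\|_{L^\infty L^1}\le\sqrt2\,|\partial\Omega|\sup|Q|.\tag{9}$$

*Proof.* We take

$$z^o=z+\sum_{l=0}^m\delta^lw_l^o(x,t,\tau),\qquad z'=z^o+\chi(y)\sum_{l=0}^m\delta^lw_l^b(s,t,\tau,Y).$$

All profiles $w_l=(\varphi_l,a_l)$ are real, smooth, and trigonometric polynomials in $\tau$. The $w_l^b$ are Schwartz functions of $Y\ge0$.

*The profile equations.* The coefficient of $\delta^l$ in $\delta^2(R(z^o)-R(z))$ has the form $\partial_\tau(\Delta\varphi_l^o,a_l^o)-F_l^o$. Here $F_0^o=F_1^o=0$. For $l\ge2$, $F_l^o$ consists of terms linear in $w_{l-2}^o$ and terms bilinear in outer profiles whose indices add up to $l-2$. We impose only

$$\partial_\tau(\Delta\varphi_l^o,a_l^o)=\tilde F_l^o.\tag{10}$$

Next consider $R(z')-R(z^o)$ where $\chi=1$. Multiply its two components by $\delta^4$ and $\delta^2$, and Taylor expand $z$, the outer profiles and the metric coefficients in $y=\delta Y$. The coefficient of $\delta^l$ vanishes if

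$$\big((\partial_\tau-\nu\partial_Y^2)\partial_Y^2\varphi_l^b,\ (\partial_\tau-\mu\partial_Y^2)a_l^b\big)=F_l^b.\tag{11}$$

A bracket contains only one $y$-derivative, so every term other than those on the left of (11) carries an extra factor $\delta$. Thus $F_0^b=0$. For $l\ge1$, $F_l^b$ consists of terms linear in earlier layer profiles and of bilinear terms whose indices add up to at most $l-1$. Each term has a layer factor and is therefore Schwartz in $Y$.

The profile $w_{l-1}^o$ enters $F_l^b$ only through its trace on $\Sigma$, since its normal derivatives come with a further power of $\delta$. The leading profiles solve (10) and (11) for $l=0$. They have mean zero, so the mean of (11) for $l=1$ is (5). Hence $\langle w_1^b\rangle=(\varphi_*,a_*)$.

*Solving the equations.* Equation (10) determines $\tilde a_l^o$. It determines $\tilde\varphi_l^o$ once Dirichlet data are chosen, and it leaves $\langle w_l^o\rangle$ free.

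The mean of (11) has a unique Schwartz solution, found by integrating from infinity. For the mode $e^{ij\tau}$ with $j\ne0$, Schwartz solutions exist and are unique up to multiples of $e^{-Y\sqrt{ij/\nu}}$ and $e^{-Y\sqrt{ij/\mu}}$ respectively, the roots having positive real part. So at $Y=0$ we may prescribe $\tilde a_l^b$, and either $\tilde\varphi_l^b$ or $\partial_Y\tilde\varphi_l^b$.

In case (a), for $l\ge1$ we prescribe $\tilde\varphi_l^o=\tilde\varphi_l^b=0$ and $\tilde a_l^b=-\tilde a_l^o$ at the wall. We put

$$\langle w_1^o\rangle=0,\qquad \langle w_l^o\rangle=-\chi\,\langle w_l^b\rangle|_{Y=0}\quad(l\ge2).$$

Then $w_1^o=0$ and (7) holds.

In case (b), for $l\ge1$ we prescribe at the wall, in this order,

$$\partial_Y\tilde\varphi_l^b=-\partial_y\tilde\varphi_{l-1}^o,\qquad \tilde\varphi_l^o=-\tilde\varphi_l^b,\qquad \tilde a_l^b=-\tilde a_l^o.$$

We put

$$\langle w_l^o\rangle=-\chi\,\langle w_l^b\rangle|_{Y=0}-\big(y\chi\,\partial_Y\langle\varphi_{l+1}^b\rangle|_{Y=0},\ 0\big).$$

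This is not circular: the last term has zero trace, so it does not enter $F_{l+1}^b$. Now (8) holds except for an error $\delta^m\partial_y\varphi_m^o$ in $\psi'_y$. We remove it by subtracting $\delta^my\chi\,\partial_y\varphi_m^o|_{y=0}$ from $\psi'$, which changes $R(z')$ by $O(\delta^{m-4-k})$ in $L^\infty C^k$.

Both recursions are local in $t$, so all profiles vanish for $t\le t_0$.

*Estimates.* By induction, $w_l^o$ and $w_l^b$ are sums of real-multilinear expressions in $D$ of degree at most $l+1$, continuous in the smooth and Schwartz topologies. Moreover $F_l^o$, and hence $(\Delta\tilde\varphi_l^o,\tilde a_l^o)$, has degree at most $l$. For $M$ large, any fixed finite set of seminorms of these two groups of quantities is therefore $O(\Theta^{l+1})$ and $O(\Theta^l)$ respectively.

Equations (10) and (11) cancel all orders up to $m$, apart from the mean of the outer residual. Each spatial derivative costs at most $\delta^{-1}$. On $K$ and for $y\ge y_0/2$, the layer profiles gain any fixed power of $\delta$. Consequently

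$$R(z')-R(z)=\langle R(z^o)-R(z)\rangle+O\big(\delta^{-4-k}\,\Theta\,(\delta\Theta)^{m+1}\big)\quad\text{in }L^\infty C^k.$$

Since $\delta\Theta\le\delta^{2/5}$, we can choose $m\ge k+5$, depending only on $k$, so that the remainder is $O(\delta)$. We then fix $M$.

To estimate the mean, write $z^o=z+w_0^o+r$ with $r=(r_1,r_2)$. We have $\langle w_0^o\rangle=0$, $\Delta\varphi_0^o=0$ and $a_0^o=0$. So the mean consists of terms linear or quadratic in $r$, with coefficients depending only on $z$, together with

$$\langle\{\varphi_0^o,\Delta\tilde r_1\}\rangle\quad\text{and}\quad\langle\{\varphi_0^o,\tilde r_2\}\rangle.$$

In case (a), $r=O(\delta^2\Theta^3)$ and $(\Delta\tilde r_1,\tilde r_2)=O(\delta^2\Theta^2)$. The mean is thus $O(\delta^2\Theta^3)=O(\delta^{1/5})$. In case (b), $r$ and the mean are $O(\delta)$. This proves (6).

Finally, let $H=P=0$ in case (b). Then $\nabla(\psi'-\psi)$, $A'-A$ and $\nabla(A'-A)-\delta^{-1}\chi\,\partial_Ya_0^b\,e_y$ are bounded by $C\delta+C(1+Y)^{-2}$ in the collar and by $C\delta$ outside it. Since $|\sigma|/\operatorname{Re}\sigma=\sqrt2$, (9) follows. $\square$

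**Theorem 1.** *Let $(u,B,p)$ be a free solution, $K\subset\Omega$ compact, $k\in\mathbb N$ and $\epsilon>0$. There is a smooth $(u',B',p')$ with*

$$\operatorname{div}u'=\operatorname{div}B'=0,\qquad (u',B')|_{t=0}=(u_0,B_0),\qquad u'|_\Sigma=0,$$

*whose residuals $\mathfrak L_f',\mathfrak L_B'$ satisfy*

$$\|(\mathfrak L_f',\mathfrak L_B')\|_{L^2C^k(\overline\Omega)}+\|B'\cdot n\|_{L^\infty C^k(\partial\Omega)}+\|(u'-u,B'-B)\|_{L^\infty C^k(K)}<\epsilon.$$

*Proof.* Write $u=\nabla^\perp\psi$ and $B=\nabla^\perp A$. We modify $z=(\psi,A)$ five times. Each step changes $R(z)$ in $L^2C^{k+1}(\overline\Omega)$, and $z$ in $L^\infty C^{k+1}(K)$, by as little as we wish, and keeps the initial values. The output of a step is fixed, and renamed $z$, before the parameters of the next step are chosen.

*Step 0: initial time.* Let $\vartheta\in C_c^\infty([0,1))$ equal $1$ near $0$. Subtract from $z$ the pair

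$$\vartheta(t/\epsilon_0)\,\chi(y)\,\big(\psi^\circ+y\,\psi_y|_\Sigma,\ A^\circ\big).$$

The three traces vanish at $t=0$. So this pair is $O(\epsilon_0)$ in every spatial norm, and its time derivative is bounded and supported in $[0,\epsilon_0]$. The changes therefore tend to zero with $\epsilon_0$.

Now $\psi_s,\psi_y,A_s$ vanish on $\Sigma$ for $t\le t_1$, for some $t_1>0$. In each step below, $\eta(t)$ is smooth, vanishes for $t\le t_1/2$, and equals $1$ for $t\ge t_1$. After each step we halve $t_1$.

*Step 1: the normal field.* Let $g_s=-A^\circ$. Apply Lemma 2(a) with

$$H=0,\qquad \bar P=\delta^{-1/2}g/\gamma,\qquad Q=\delta^{-1/2}\eta,$$

and $\delta$ small. Then $w_0^o=0$, and Lemma 1(i) gives $\delta q_2=-A^\circ$. By (7), the new $A$ is independent of $s$ on $\Sigma$.

*Step 2: the normal velocity.* Let $g_s=-\psi^\circ/(c_\nu b)$, with a constant $b>0$ so large that $|g_s|\le\frac12$. Apply Lemma 2(a) with

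$$P=-H=\eta\,\Big(\frac b{\delta N}\Big)^{1/2}e^{-iN(s+g)},\qquad Q=0.$$

Here $N$ is a multiple of $2\pi/|\partial\Omega|$ comparable to $\delta^{-1/(20M)}$. Then $\Theta=O(\delta^{-11/20})$, so the lemma applies for small $\delta$.

The Poisson kernel is smooth on $K\times\partial\Omega$, and $1+g_s\ge\frac12$. Repeated integration by parts in $s$ gives $\mathcal H=O(\delta^{-1/2}N^{-j})$ in $L^\infty C^{k+1}(K)$ for every $j$. Thus $w_0^o\to0$ in that norm.

By Lemma 1(ii), $q_2=0$ and

$$\delta q_0=c_\nu b\eta^2(1+g_s)=c_\nu b\eta^2-\psi^\circ.$$

Hence the new $\psi$ and $A$ are both independent of $s$ on $\Sigma$.

*Step 3: the circulation.* Let $g(t)=-\nu|\partial\Omega|^{-1}\oint\psi_y\,ds$. Apply Lemma 2(b) with

$$P=-H=N^{-1/2}\big((\eta+g)e^{iNs}+(\eta-g)e^{-iNs}\big),\qquad Q=0.$$

We first fix a multiple $N$ of $2\pi/|\partial\Omega|$ so large that $w_0^o$ is small on $K$, and then take $\delta$ small.

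We have $\oint P\,ds=0$ and $\oint\bar PP_s\,ds=4i|\partial\Omega|g$. By Lemma 1(ii), $\oint q_1\,ds=-\oint\psi_y\,ds$. By (8), the traces of $\psi$ and $A$ are unchanged, and the new $\psi$ satisfies $\oint\psi_y\,ds=0$.

*Step 4: the slip.* We can now solve $g_s=-(8\nu/S)\psi_y$ on $\Sigma$. For large $\Lambda$, apply Lemma 2(b) with

$$H=P=0,\qquad Q=\eta\sqrt{\Lambda^2+g}.\tag{12}$$

Then $w_0^o=0$, and Lemma 1(iii) gives $q_1=-\psi_y$. By (8), on $\Sigma$,

$$\nabla\psi'=0,\qquad A'_s=\frac{g_s\cos\tau}{2\sqrt{\Lambda^2+g}}.\tag{13}$$

The last expression is $O(1/\Lambda)$ in $L^\infty C^k(\partial\Omega)$, uniformly in $\delta$. We fix $\Lambda$ large and then take $\delta$ small.

*Conclusion.* Put $u'=\nabla^\perp\psi'$ and $B'=\nabla^\perp A'$. By (4), $\mathfrak L_B'$ is small in $L^2C^k$, and $r=R_1(z')-\operatorname{curl}f$ is small in $L^2C^{k+1}$.

Solve $\Delta\phi=r$ with $\phi|_{\partial\Omega}=0$. The field $\mathfrak L_f[u',B',0]-\nabla^\perp\phi$ is smooth and curl free, so it equals $-\nabla p'$ for a smooth $p'$. With this pressure $\mathfrak L_f'=\nabla^\perp\phi$, which is small in $L^2C^k$ by elliptic regularity. $\square$

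### 3.2 Convergence of DNN to an arbitrary solution

**Theorem 2.** *For a smooth pair $(u,B)$ the following are equivalent.*

*(i) There are networks $(u_j,B_j,p_j)$ with $J(u_j,B_j,p_j)\to0$ such that $(u_j,B_j)\to(u,B)$ in $L^\infty C^k(K)$ for every $k$ and every compact $K\subset\Omega$.*

*(ii) There is a pressure $p$ for which $(u,B,p)$ is a free solution.*

*Proof.* Assume (ii). Apply Theorem 1 along an exhaustion of $\Omega$, with $k\to\infty$ and $\epsilon\to0$, and approximate each trial field by a network. This gives (i).

Assume (i). We pass to the limit against compactly supported test fields, taken divergence free in the momentum equation. This gives the induction equation, the divergence constraints and $\operatorname{curl}\mathfrak L_f[u,B,0]=0$. The last identity provides a smooth pressure. The initial values pass to the limit because the convergence is uniform in time. $\square$

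For example, if $f=u_0=B_0=0$, the solution of (1)–(2) is the state of rest. Nevertheless, networks with vanishing loss can converge locally to the free solution $u=(t,0)$, $B=0$, which flows through the wall.

By Theorem 1, Theorem 2 also holds with the $L^4H^{1/2}$ boundary penalties of [9, Theorem 4]. Some further control, such as the $L^4H^1$ terms in the hypothesis of that theorem, is therefore indispensable even for interior error bounds.

## 4 Global convergence and growth rates of DNN

We say that $(u_j,B_j)$ *converges globally* to $(u,B)$ if $u_j\to u$ and $A_j\to A$ in $L^\infty L^4(\Omega)$, where $A_j,A$ are the flux functions. No bound on $B_j$ is assumed, so the magnetic stress may concentrate at the wall. The next lemma controls this concentration, uniformly in the time frequency.

For a real $G\in C^\infty(\partial\Omega)$ put

$$\Phi=\nabla^\perp\big(\tfrac12G(s)\,y^2\chi(2y)\big).$$

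Then $\operatorname{div}\Phi=0$, and on $\partial\Omega$ we have $\Phi=0$ and $\partial_n\Phi=Ge_s$.

**Lemma 3.** *Let $\zeta\in1+i\mathbb R$, and let $v$ be a smooth complex solution of $(\zeta-\mu\Delta)v=F$ in $\Omega$. Let $c$ be the mean of $v$ over $\partial\Omega$, and put*

$$e=\|v_s\|_{L^2(\partial\Omega)},\qquad E=\|v\|+\|F\|_{H^{-1}}+e.$$

*Then, with $C$ depending only on $\Omega,\mu,G$,*

$$\Big|\operatorname{Re}\int_\Omega\nabla v\otimes\nabla\bar v:\nabla\Phi\Big|\le C\,(E^2+|c|\,e).$$

*If $G$ is constant, the term $|c|\,e$ can be omitted.*

*Proof.* Let $d$ be smooth, positive in $\Omega$, and equal to $y$ near the wall. Put $X=\chi(y)\partial_s$, so that $X=\partial_s$ on the support of $\Phi$.

*Resolvent estimates.* Suppose $(\zeta-\mu\Delta)V=F'$. Testing with $\bar V$ and with $d^2\bar V$ gives, respectively,

$$|\zeta|^{1/2}\|V\|+\|\nabla V\|\lesssim\|F'\|_{H^{-1}}\quad\text{if }V\in H_0^1,\qquad\quad \|d\nabla V\|\lesssim\|V\|+\|F'\|_{H^{-1}}.\tag{14}$$

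If $F'=0$, then also

$$\|V\|\lesssim|\zeta|^{-1/4}\|V\|_{L^2(\partial\Omega)},\qquad \|\nabla V\|\lesssim|\zeta|^{1/4}\|V\|_{H^1(\partial\Omega)}.\tag{15}$$

For the first bound in (15), solve $(\zeta-\mu\Delta)Z=\bar V$ with $Z\in H_0^1$. Then $\|V\|^2=-\mu\oint V\partial_nZ$, and

$$\|\partial_nZ\|_{L^2(\partial\Omega)}^2\lesssim\|Z\|_{H^1}\|Z\|_{H^2}\lesssim|\zeta|^{-1/2}\|V\|^2.$$

For the second, let $L=\chi e^{-|\zeta|^{1/2}y}\,V|_{y=0}$ and test with $\overline{V-L}$. This gives

$$|\zeta|\|V\|^2+\|\nabla V\|^2\lesssim|\zeta|\|L\|^2+\|\nabla L\|^2\lesssim|\zeta|^{1/2}\|V\|^2_{H^1(\partial\Omega)}.$$

The second-order coefficients of $\Delta X-X\Delta$ vanish on $\partial\Omega$, because $h=1$ there. So, still for $F'=0$,

$$\|(\zeta-\mu\Delta)XV\|_{H^{-1}}\lesssim\|d\nabla V\|+\|V\|\lesssim\|V\|.\tag{16}$$

*Splitting.* Write $v=v_0+v_1+v_2$. Here $v_0\in H_0^1$ carries the source $F$, and $v_1,v_2$ solve the homogeneous equation with traces $c$ and $v-c$.

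Split $Xv_2$ into a part with zero trace and a homogeneous solution with trace $v_s$. Note also that $Xv_1\in H_0^1$ and $\|v_1\|\le\|v\|+\|v_0\|+\|v_2\|$. Then (14)–(16) give

$$\begin{gathered}\|v_0\|_{H^1}\lesssim E,\qquad \|v_2\|+\|Xv_2\|\lesssim|\zeta|^{-1/4}e,\qquad \|\nabla v_2\|\lesssim|\zeta|^{1/4}e,\\ \|v_1\|+\|d\nabla v_1\|+\|Xv_1\|_{H^1}\lesssim E,\qquad \|\nabla v_1\|\lesssim|\zeta|^{1/4}|c|.\end{gathered}\tag{17}$$

In particular $\|Xv\|+\|d\nabla v\|\lesssim E$.

*The quadratic form.* In the frame $(e_s,e_y)$, let $m$ be the $yy$ entry of the symmetric gradient of $\Phi$, and let $w/2$ be its $sy$ entry. Then $m=yG'+O(y^2)$ and $w|_{y=0}=-G$. If $G$ is constant, then $m=0$ and $w_s=O(y)$. Since $\operatorname{div}\Phi=0$, the quantity to be estimated is

$$\int_\Omega m|\nabla v|^2-2\int_\Omega mh^{-2}|v_s|^2+\operatorname{Re}I(v,v),\qquad I(a,b):=\iint w\,a_y\,\bar b_s\,ds\,dy.$$

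The second term is $O(E^2)$. For the first, test the equation with $m\bar v$, whose $H_0^1$ norm is $O(E)$, and take real parts. This yields

$$\int_\Omega m|\nabla v|^2=\tfrac12\oint G'|v|^2+O(E^2)=-\operatorname{Re}\oint G\,\bar v\,v_s+O(E^2)=O(E^2+|c|e).$$

For constant $G$ this term is zero.

It remains to bound $I(v,v)$. Since $\partial_sv_0$ and $\partial_sv_1$ vanish on the wall, integration by parts gives

$$I(v,v_0)=\iint\big((wv)_s\,\partial_y\bar v_0-w_y\,v\,\partial_s\bar v_0\big),\qquad I(v,v_1)=-\iint v\,\partial_y(w\,\partial_s\bar v_1).$$

Both are $O(E^2)$ by (17). Directly from (17), $I(v_0+v_2,v_2)=O(E^2)$ and $I(v_1,v_2)=O(|c|e)$. If $G$ is constant, we use $w_s=O(y)$ to improve the last bound:

$$I(v_1,v_2)=-\iint\big(w_s\,\partial_yv_1+w\,\partial_y\partial_sv_1\big)\bar v_2=O(E^2).\qquad\square$$

**Theorem 3.** *A free solution $(u,B,p)$ is the global limit of networks $(u_j,B_j,p_j)$ with $J_j:=J(u_j,B_j,p_j)\to0$ if and only if*

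$$u\cdot n=B\cdot n=0\ \text{ on }\Sigma,\qquad \oint_{\partial\Omega}u\cdot e_s\,ds=0\ \text{ for all }t\in[0,T].\tag{18}$$

*Proof. Sufficiency.* Under (18), the output of Step 0 in Theorem 1 already has the properties produced by Steps 1–3. We therefore go directly to Step 4. The functions $g$ and $g_s$ in (12) are bounded independently of $\epsilon_0$.

Given a large $\Lambda$, choose $\epsilon_0$ small, then $\delta$ small, and then a network close to the trial field. By (9) and (13), we obtain networks converging globally as $\Lambda\to\infty$, with

$$J\le C\Lambda^{-2},\qquad \|B_\theta\|_{L^\infty L^1}\le C\Lambda.\tag{19}$$

*Necessity.* The divergence theorem applied to $\phi u_j$, for smooth $\phi$, gives $u\cdot n=0$ in the limit.

*Step 1: the equation for the flux function.* Write $B_j=\nabla^\perp A_j+\nabla\xi_j$. Since $\Delta\xi_j=\operatorname{div}B_j$ and $B_j\cdot n=-\partial_sA_j+\partial_n\xi_j$,

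$$\|\xi_j\|_{L^2H^2}+\|\partial_sA_j\|_{L^2(\Sigma)}\le CJ_j^{1/2}.\tag{20}$$

Put $r_j=\partial_tA_j-\mu\Delta A_j+u_j\times B_j$. The analogous quantity $r$ for $(u,B)$ depends only on $t$. By (3) and orthogonality, $\nabla r_j\to0$ and $\nabla\partial_t\xi_j\to0$ in $L^2(\Omega_T)$. Using $L^{4/3}\subset H^{-1}$,

$$u_j\times B_j=\operatorname{div}(A_ju_j)-A_j\operatorname{div}u_j+u_j\times\nabla\xi_j\ \longrightarrow\ u\times B\quad\text{in }L^2H^{-1}.$$

Since $\int\rho\,\partial_tA_j=0$, it follows that $\int\rho\,r_j\to r$ in $L^2(0,T)$. Hence $r_j\to r$ in $L^2H^1$. The difference $a_j=A_j-A$ therefore satisfies

$$\partial_ta_j-\mu\Delta a_j=F_j,\qquad F_j\to0\ \text{ in }L^2H^{-1}.\tag{21}$$

Test (21) with $y\chi\,\partial_s\phi$, where $\phi\in C_c^\infty(\partial\Omega\times(0,T))$. This gives $\int_\Sigma a_j\,\partial_s\phi\to0$. Together with (20), it shows that $\partial_sA=0$ on $\Sigma$, that is, $B\cdot n=0$.

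*Step 2: the momentum equation.* Let $\eta\in C_c^\infty(0,T)$. Test the difference of the two momentum residuals with $\eta^2\Phi$. The pressures drop out. After integration by parts, the time-derivative and convective terms tend to zero, and the viscous term tends to $-\nu\int_\Sigma\eta^2G\,u\cdot e_s$.

For the Lorentz force we use (3). The function $g_j=\eta^2\,\Phi\cdot\nabla^\perp\xi_j$ tends to zero in $L^2H_0^1$, and $\partial_tg_j\to0$ in $L^2(\Omega_T)$. Hence

$$\mu\int_{\Omega_T}g_j\,\Delta A_j=\int_{\Omega_T}\big(-A_j\,\partial_tg_j+(u_j\times B_j-r_j)\,g_j\big)\to0.$$

Next expand $\Delta A_j\nabla A_j-\Delta A\nabla A$. The terms linear in $a_j$ tend to zero once the derivatives are moved off $a_j$. No boundary term appears, because $\partial_n(\Phi\cdot\nabla A)=G\,\partial_sA=0$. Only the quadratic term remains, and we obtain

$$\nu\int_\Sigma\eta^2G\,u\cdot e_s=-S\lim_{j\to\infty}\int_{\Omega_T}\eta^2\,\nabla a_j\otimes\nabla a_j:\nabla\Phi.\tag{22}$$

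*Step 3: Fourier transform in time.* By (21), the transform of $\eta a_j$ at frequency $\omega$ solves the equation of Lemma 3 with $\zeta=1+i\omega$. Its source is the transform of $\eta F_j+(\eta+\eta')a_j$. By (20), (21) and Plancherel's theorem, $\int E^2\,d\omega\to0$.

Take $G=1$. Then Lemma 3 and Plancherel's theorem show that the right side of (22) is zero. Since $\eta$ is arbitrary, the circulation vanishes. $\square$

**Theorem 4.** *Let networks with $J_j\to0$ converge globally to a free solution $(u,B,p)$. For all real $G\in C^\infty(\partial\Omega)$ and $\eta\in C_c^\infty(0,T)$,*

$$\Big|\int_\Sigma\eta^2G\,u\cdot e_s\Big|\le C\,\liminf_{j\to\infty}J_j^{1/2}\,\|B_j\|_{L^2L^1},\tag{23}$$

*where $C$ depends only on $\Omega,\nu,\mu,S,G,\eta$. In particular, $u=0$ on $\Sigma$ if $\|B_j\|_{L^2L^1}=o(J_j^{-1/2})$. Conversely, every free solution satisfying (18) is the global limit of networks with $J_j\to0$ and $\|B_j\|_{L^2L^1}=O(J_j^{-1/2})$.*

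*Proof.* Let $c_j(t)$ be the mean of $a_j$ over $\partial\Omega$. The trace theorem in $W^{1,1}$ gives

$$\|c_j\|_{L^2(0,T)}\le C\|B_j\|_{L^2L^1}+O(1).$$

Repeat Step 3 of the preceding proof with a general $G$. By the Cauchy–Schwarz inequality and (20), the additional term in Lemma 3 contributes at most

$$C\|c_j\|_{L^2(0,T)}\,\|\partial_sa_j\|_{L^2(\Sigma)}\le CJ_j^{1/2}\|B_j\|_{L^2L^1}+o(1).$$

With (22), this proves (23). If the right side of (23) vanishes, then $u\cdot e_s=0$ on $\Sigma$, while $u\cdot n=0$ by Theorem 3. The converse statement follows from (19). $\square$
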